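# Constructing Lipschitz Orthonormal Wavelets on Every Doubling Metric Measure Space via a Substitute for Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every metric space with a doubling measure has an orthonormal basis of Lipschitz wavelets with bounded supports. The wavelets come from a multiresolution analysis with finite filters, and all constants depend only on the doubling constant. This answers the question of Hytönen and Tapiola, who obtained every Hölder exponent below one, with exponential tails. The main step is to construct a space of functions, of bounded dimension, which takes over the role of the polynomials. As consequences we determine which Hölder exponents are possible for such wavelet systems on a quasi-metric space, and we obtain a Schauder basis in the Lipschitz-free space over every compact doubling metric space. For regression with Gaussian noise on a design whose empirical measure is doubling, thresholding gives a locally adaptive estimator which, with high probability, preserves Hölder and Lipschitz seminorms up to a constant factor.

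**Keywords:** Lipschitz wavelets, doubling measure, multiresolution analysis, Markov inequality, wavelet shrinkage, Lipschitz-free space.

## 1 Introduction

The purpose of this article is to construct orthonormal wavelets of the best possible regularity on a general doubling metric measure space, and to use them to recover a function $f$ from data $y_i=f(x_i)+\varepsilon_i$. Wang [1] studied the estimation problem for equally spaced points on the line. His analysis of shrinkage and truncation rests on three facts: the wavelets are local, they are smooth, and the effect of the transform on white noise can be computed. On the line, Daubechies' wavelets [2] have all three properties. They are much harder to combine without translations and dilations.

Auscher and Hytönen [3] constructed orthonormal wavelets on every space of homogeneous type, with a small Hölder exponent and exponential decay. They left bounded support as an open problem. Hytönen and Tapiola [4] asked whether Lipschitz wavelets exist when the distance is a metric. They reached every exponent below one, again with exponential decay. We obtain exponent one and bounded support together. No larger exponent is possible in general, since on an interval it forces a function to be constant.

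The difficulty at exponent one is that a refinement scheme which reproduces only constants may multiply the Lipschitz constant by a fixed factor at every level. Widely spaced levels turn this into a small loss of exponent, but do not remove it. Splines avoid the loss by reproducing linear functions, which a metric space does not have. We construct a substitute for them in Section 3. Sections 4 and 5 turn it into wavelets, and Sections 6 and 7 return to estimation.

## 2 Multiresolution Analysis on a Metric Space

Let $(X,d)$ be a metric space with closed balls $B(x,r)$. Let $\mu$ be a Borel measure, write $m(x,r)=\mu(B(x,r))$, and assume

$$0<m(x,2r)\le D\,m(x,r)<\infty\qquad(x\in X,\ r>0).\tag{2.1}$$

We use two consequences without comment. A ball of radius $Ar$ contains a bounded number of $r$-separated points, and $m(x,r)$ is comparable to $m(y,Ar)$ when $d(x,y)\le Ar$. The bounds depend on $A$ and $D$.

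Functions are real valued. We write $\operatorname{Lip}(f;E)$ for the Lipschitz constant of $f$ on $E$, and omit $E$ when $E=X$.

**Theorem 2.1** *Assume (2.1). There are $\delta\in(0,1)$ and $C$, depending only on $D$, and countable families of functions $\Phi_k,\Psi_k$, $k\in\mathbb Z$, with the following properties, where $r_k=\delta^k$.*

*(1°) $\Phi_k$ is an orthonormal basis of a closed subspace $V_k$ of $L^2(\mu)$, and $\Phi_k\cup\Psi_k$ is an orthonormal basis of $V_{k+1}$.*

*(2°) Each $\xi\in\Phi_k\cup\Psi_k$ vanishes outside a ball $B(z_\xi,Cr_k)$. Any ball of radius $r_k$ contains $z_\xi$ for at most $C$ such $\xi$.*

*(3°) For these functions, $\|\xi\|_\infty+r_k\operatorname{Lip}(\xi)\le C\,m(z_\xi,r_k)^{-1/2}$.*

*(4°) The operator $P_kf=\sum_{\varphi\in\Phi_k}\langle f,\varphi\rangle\varphi$ satisfies $P_k1=1$, and every $\psi\in\Psi_k$ has mean zero.*

*(5°) $\bigcup_k\Psi_k$, together with the normalized constant if $X$ is bounded, is an orthonormal basis of $L^2(\mu)$.*

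Atoms, gaps and finite spaces are allowed. The constants produced by the proof are very large, and we make no claim about numerical performance.

Under additional structure, smoother systems are known, such as Lemarié's bases on stratified groups [5] and the Parseval frames on manifolds in [6]. For irregular regression designs on the line, biorthogonal constructions are given in [7].

Several devices in our proof have earlier sources. Coloring nets at all scales goes back to Assouad [8], and Markov inequalities on irregular sets are central in [9]. We glue local approximation spaces by a partition of unity as in [10]. Adding local functions to obtain exact orthogonality is the idea of Donovan, Geronimo and Hardin [11]. It resembles the use of extra knots in the local interpolation scheme of [1].

We now fix the geometry. Let $\tau,\delta$ be small positive numbers, to be chosen in this order. Two points lie in the same *$k$-component* if they are joined by a finite chain with steps of length at most $\tau r_k$. The $(k+1)$-components refine the $k$-components. A $k$-component is *large* if its diameter exceeds $r_k$.

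Let $Z_k$ be a maximal $r_k$-separated subset of the union of the large $k$-components. Then

$$\text{from each }z\in Z_k\text{ some chain with steps at most }\tau r_k\text{ leaves }B(z,r_k/2).\tag{2.2}$$

A point of $Z_k$ is always understood to carry its level $k$. Until the proof of Theorem 2.1 we work with levels $k\ge k_0$, where $k_0$ is arbitrary. No constant will depend on $k_0$.

## 3 A Substitute for Polynomials

For $z\in Z_k$ put $|p|_z=\sup_{B(z,r_k/3)}|p|$.

**Proposition 3.1** *There are $N,M\ge1$ and $\delta_0>0$, depending only on $D$, with the following property. If $\tau\le1/(24N)$ and $\delta\le\delta_0$, there is a linear space $\Pi$ of continuous functions on $X$, with $1\in\Pi$ and $\dim\Pi\le N$, such that for every $k\ge k_0$ and $z\in Z_k$,*

$$|\cdot|_z\text{ is a norm on }\Pi,\qquad r_k\operatorname{Lip}(p;B(z,30r_k))\le M|p|_z\quad(p\in\Pi),\tag{3.1}$$

*and some $\varrho_z\in\Pi$ satisfies*

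$$|\varrho_z-d(\cdot,z)/r_k|\le1/100\quad\text{on }B(z,5r_k).\tag{3.2}$$

Thus a single space satisfies Markov's inequality and approximates the distance function at all these locations and scales. We build it one function at a time, and each function is built from coarse scales to fine.

Suppose that a space $\Pi\ni1$ of continuous functions satisfying (3.1) is given. A *state* $(u,a,w)$ consists of a continuous function $u$, an element $a_x\in\Pi$ for each $x\in X$, and a positive function $w$. It is *$(\Gamma,\rho)$-regular* if $\operatorname{Lip}(\log w)\le\Gamma$ and

$$\operatorname{Lip}(u-a_x;B(x,s))\le w(x)(1+\Gamma s)\qquad(x\in X,\ 0<s\le\rho).\tag{3.3}$$

One may think of $a_x$ as a tangent to $u$ at $x$, and of $w(x)$ as an allowance for the slope of the remainder. The next lemma reshapes $u$ on balls where it is close to $\Pi$. It keeps the leading coefficient in (3.3) equal to one, and it pays for every change of tangent by a decrease of $w$.

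**Lemma 3.1** *Let $r=r_k$, $t\in\{r/3,20r\}$ and $\eta\in\{1/200,10^{-5}\}$. Let $(u,a,w)$ be $(\Gamma/r,\max(r,2t))$-regular. Suppose we are given disjoint balls $B_z=B(z,t)$ with centers in $Z_k$, numbers $\omega_z$, elements $q_z\in\Pi$ and $1$-Lipschitz functions $b_z$, such that on $B_z$*

$$\omega_z/4\le w\le2\omega_z,\qquad|u-q_z|\le\eta\omega_zt,\qquad|b_z|\le t.$$

*Then, for some $K=K(\Gamma,M)$, there is a $(K/r,r)$-regular state $(u',a',w')$ which agrees with the old state outside the balls and has these properties:*

*(i) $|u'-u|\le8\eta\omega_zt$ on $B_z$, and $u'-q_z-\eta\omega_z(12d(\cdot,z)+b_z)$ is constant on $B(z,t/4)$.*

*(ii) $w/2\le w'\le w$, and $\operatorname{Lip}(a'_x-a_x;B(x,r))\le K(w(x)-w'(x))$ for all $x$.*

PROOF: The value of $K$ may increase from line to line. On $B_z$, dropping the subscript, set

$$v=q+\eta\omega\,(12d(\cdot,z)-6t+b),\qquad h=\frac{u-v}{\eta\omega t}.$$

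Then $4-12d(\cdot,z)/t\le h\le8-12d(\cdot,z)/t$. Hence $h\ge1$ on $B(z,t/4)$, and $h\le0$ outside $B(z,2t/3)$.

Define $\vartheta$ by $\vartheta(0)=0$ and $\vartheta'(s)=\min(1,\max(0,s))$. On $B_z$ put $\lambda=\vartheta'(h)$ and

$$u'=u-\eta\omega t\,\vartheta(h),\qquad a'_x=(1-\lambda(x))a_x+\lambda(x)q,\qquad w'=(1-\lambda/2)w.$$

Elsewhere put $\lambda=0$ and change nothing. The function $u'$ is a regularized minimum of $u$ and $v$. Since $0\le\vartheta(h)\le8$, and $\vartheta(h)=h-1/2$ when $h\ge1$, we have (i).

Let $x\in B_z$. By (3.3), $\operatorname{Lip}(u-a_x;B_z)\le K\omega$, so the oscillation of $q-a_x$ on $B_z$ is at most $K\omega r$. Subtracting a constant and applying (3.1) gives

$$\operatorname{Lip}(q-a_x;B(z,30r))\le K\omega.\tag{3.4}$$

Now $a'_x-a_x=\lambda(x)(q-a_x)$ and $\lambda(x)\omega\le8(w(x)-w'(x))$. This proves (ii).

It also follows from (3.4) that $\operatorname{Lip}(h;B_z)\le K/r$. The functions $\vartheta(h)$ and $\vartheta'(h)$ are bounded and vanish outside $B(z,2t/3)$. Their extensions by zero are therefore $K/r$-Lipschitz on $X$. The balls are disjoint, and $w$ varies by a bounded factor on any ball of radius $r$. Consequently

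$$\operatorname{Lip}(\log w')\le K/r,\qquad\operatorname{Lip}(u'-u;B(x,r))\le Kw(x).$$

Together with (ii), this gives $\operatorname{Lip}(u'-a'_x;B(x,r))\le Kw'(x)$. The new inequality (3.3) follows for $t/6\le s\le r$.

Let $s\le r$ and $s<t/6$. If $B(x,s)$ misses every $B(z,2t/3)$, nothing has changed on it. Otherwise it lies in one ball $B_z$. Take $y,y'\in B(x,s)$ and write $\Delta f=f(y)-f(y')$. By the mean value theorem,

$$\Delta u'=\Delta u-\bar\lambda\,\Delta(u-v),\qquad|\bar\lambda-\lambda(x)|\le Ks/r.$$

With $\lambda=\lambda(x)$ we obtain

$$\Delta(u'-a'_x)=(1-\lambda)\Delta(u-a_x)+\lambda\Delta(v-q)-(\bar\lambda-\lambda)\Delta(u-v).$$

We have $\operatorname{Lip}(v-q)\le13\eta\omega\le w(x)/2$ and $\operatorname{Lip}(u-v;B_z)\le K\omega$. Hence

$$\operatorname{Lip}(u'-a'_x;B(x,s))\le(1-\lambda)w(x)+\tfrac12\lambda w(x)+Kw(x)s/r.$$

The first two terms add up to exactly $w'(x)$. Since $w\le2w'$, the proof is complete. □

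The next lemma adds one function to $\Pi$. At each selected ball, this function either supplies (3.2) or improves the approximation of Lipschitz functions by a fixed amount.

**Lemma 3.2** *Let $\Pi\ni1$ satisfy (3.1) at all levels $k\ge k_0$, with $\dim\Pi<N$, and let $\tau\le\kappa:=1/(24N)$. Let $Z'_k\subset Z_k$ have mutual distances greater than $40r_k$. If $\delta$ is small enough in terms of $M$ and $N$, there is a continuous $u$ such that $\Pi'=\Pi+\mathbb Ru$ satisfies (3.1) with a constant $M'=M'(M,N)$. Moreover, at each $z\in Z'_k$ one of the following holds:*

*(a) $\Pi'$ contains a function satisfying (3.2).*

*(b) Some $2$-Lipschitz function on $B(z,20r_k)$, vanishing at $z$, is at uniform distance at least $r_k/10$ from $\Pi$ and at most $r_k/20$ from $\Pi'$ on that ball.*

PROOF: *Step 1: the functions $b_z$.* Let $z\in Z_k$ and $r=r_k$. By (2.2) there are points $y_0,\dots,y_{N-1}$ with

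$$2j\kappa r\le d(y_j,z)\le(2j+1)\kappa r.$$

They are $\kappa r$-separated and lie in $B(z,r/12)$. Since $\dim\Pi<N$, some functional $f\mapsto\sum c_jf(y_j)$ with $\sum|c_j|=1$ annihilates $\Pi$.

Extend the values $(\kappa r/2)\operatorname{sign}c_j$ at the $y_j$ to a $1$-Lipschitz function bounded by $\kappa r/2$. Taking $b_z$ to be this function or its negative, we can arrange that

$$\inf_{p\in\Pi}\ \sup_{B(z,r/12)}|12d(\cdot,z)+b_z-p|\ge\kappa r/2.\tag{3.5}$$

*Step 2: the iteration.* We construct states $(u_k,a_k,w_k)$ which are $(1/(100r_k),40r_k)$-regular, starting from $(0,0,1)$ at level $k_0$. Given the state at level $k$, put $\omega_z=w_k(z)$ for $z\in Z_k$. Then

$$\omega_z/2\le w_k\le2\omega_z\quad\text{on }B(z,40r_k).\tag{3.6}$$

We apply Lemma 3.1 twice.

The first pass uses $t=20r_k$, $\eta=\eta_1=1/200$, and zero in place of $b_z$. It treats those $z\in Z'_k$ for which a $q_z$ as in the lemma exists. Call the resulting function $u_k^*$.

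The second pass uses $t=r_k/3$, $\eta=\eta_2=10^{-5}$, and the $b_z$ of Step 1. It treats those $z\in Z_k$ for which a $q_z$ exists for $u_k^*$. The condition on $w$ still holds, because the first pass reduced $w$ by a factor of at most two.

The result is $(u_{k+1},a_{k+1},w_{k+1})$. It is $(K/r_k,r_k)$-regular with $K=K(M)$. If $\delta\le\min(1/40,1/(100K))$, the induction continues.

By (i) and (3.6), the two passes change the function by at most $1.6w_kr_k$ and $6\eta_2w_kr_k$ respectively. Since $w_k$ decreases with $k$, the $u_k$ converge uniformly to a continuous $u$. For $\delta\le\eta_2\kappa/32$,

$$|u-u_k|\le4w_kr_k,\qquad|u-u_k^*|\le7\eta_2w_kr_k.\tag{3.7}$$

*Step 3: the Lipschitz bound.* We claim that for $z\in Z_k$, with a new $K=K(M)$,

$$\operatorname{Lip}(u-a_{k,z};B(z,30r_k))\le K\omega_z.\tag{3.8}$$

By (3.3) it is enough to prove this for $u-u_k$. Let $x\ne y$ belong to the ball. If $d(x,y)>r_k$, use (3.6) and (3.7). Otherwise choose $j\ge k$ with $r_{j+1}<d(x,y)\le r_j$, and write

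$$u-u_k=(u-u_{j+1})+(u_{j+1}-a_{j+1,x})+(a_{j+1,x}-a_{k,x})+(a_{k,x}-u_k).$$

We bound the increment of each term between $x$ and $y$. For the first term it is at most $16\omega_zd(x,y)$, by (3.7). For the second and fourth it is at most $K\omega_zd(x,y)$, by the regularity of the two states. For the third, (ii) gives a telescoping sum:

$$\operatorname{Lip}(a_{j+1,x}-a_{k,x};B(x,r_j))\le K\sum_{i=k}^j\big(w_i(x)-w_{i+1}(x)\big)\le2K\omega_z.$$

This proves (3.8).

*Step 4: Markov's inequality.* Let $z\in Z_k$. If the second pass treated $z$, then (i) and (3.5) give

$$\inf_{p\in\Pi}|u_{k+1}-p|_z\ge\eta_2\kappa\omega_zr_k/2.$$

If it did not, then $u_{k+1}=u_k^*$ on $B(z,r_k/3)$, and the same bound holds because no $q_z$ existed. By (3.7) at level $k+1$,

$$\inf_{p\in\Pi}|u-p|_z\ge\eta_2\kappa\omega_zr_k/4.\tag{3.9}$$

In particular $|\cdot|_z$ is a norm on $\Pi'$.

Let $\tilde u$ be $u-a_{k,z}$ minus its value at $z$. Write $p'\in\Pi'$ as $c\tilde u+p$ with $p\in\Pi$. By (3.9), $|c|\omega_zr_k\le4|p'|_z/(\eta_2\kappa)$. By (3.8), both $r_k\operatorname{Lip}(c\tilde u;B(z,30r_k))$ and $|c\tilde u|_z$ are then at most a constant times $|p'|_z$. The same follows for $|p|_z$. Applying (3.1) to $p$ proves (3.1) for $\Pi'$, with a constant depending only on $M$ and $N$.

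*Step 5: the alternative.* Let $z\in Z'_k$. If the first pass treated $z$, then on $B(z,5r_k)$ the function $u_k^*$ equals $12\eta_1\omega_zd(\cdot,z)$ plus an element of $\Pi$. By (3.7), $\Pi'$ approximates $d(\cdot,z)/r_k$ there with error at most $14\eta_2/(12\eta_1)<1/100$. This is (a).

Otherwise $u_k^*=u_k$ on $B(z,20r_k)$. Consider $(u_k-a_{k,z})/\omega_z$ minus its value at $z$. It is $2$-Lipschitz on this ball by (3.3). Its distance from $\Pi$ is at least $20\eta_1r_k=r_k/10$, since no $q_z$ existed. Its distance from $\Pi'$ is at most $14\eta_2r_k$, by (3.7). This is (b). □

PROOF OF PROPOSITION 3.1: Consider a family of $2$-Lipschitz functions on a ball $B(z,20r)$ which vanish at $z$ and have mutual uniform distances at least $r/20$. Rounding their values on an $r/200$-net shows that the family has at most $N_0=N_0(D)$ members.

By greedy coloring, split each $Z_k$ into $N_1=N_1(D)$ classes, possibly empty, with mutual distances greater than $40r_k$ within a class. Put $N=1+N_1(N_0+1)$.

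Start with the constants, for which (3.1) is trivial. For each color apply Lemma 3.2 a total of $N_0+1$ times, taking $Z'_k$ to be the class of that color at every level. The successive Markov constants depend only on $D$, and not on $\tau$ or $\delta$. Hence one $\delta_0$ serves for all applications.

Fix $z\in Z_k$. Since the spaces increase, the functions given by (b) in different applications are at distance at least $r_k/20$ from each other. So (b) occurs at most $N_0$ times at $z$, and (a) occurs at least once. □

## 4 Decomposition and Reconstruction Filters

Let $L=L(D)$ be an integer upper bound for $N$ times the number of $r$-separated points in a ball of radius $8r$. Fix

$$\tau=\min\{1/(24N),\,1/(60LM)\},$$

and take $\Pi$ from Proposition 3.1. Until the end of Proposition 5.1, the constants $c,C$ depend on $D$, also through $N,M,\tau$, but **not on $\delta$**. We take $\delta$ small in terms of them. In particular $20\delta\le\tau$.

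**Partitions of unity.** Let $A_k$ be the union of the $k$-components that meet some $B(z,r_k)$, $z\in Z_k$. It contains every large component, and

$$\bigcup_{z\in Z_k}B(z,r_k)\subset A_k\subset\bigcup_{z\in Z_k}B(z,2r_k).$$

We call the remaining $k$-components *islands* of level $k$. They have diameter at most $r_k$. The index set $I_k$ consists of the points of $Z_k$ and these islands.

For an island $\nu$, choose a point $z_\nu\in\nu$ and put $g_\nu=1_\nu$. Let $\Pi_\nu$ be the constants, with $|\cdot|_\nu$ the absolute value.

For $\nu=z\in Z_k$, put $z_\nu=z$ and $\Pi_\nu=\Pi$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2.5]$ and to $0$ on $[3,\infty)$. Let $\chi_z=\chi(\varrho_z)$ on $B(z,5r_k)$, and zero elsewhere. Define

$$g_z=\chi_z\Big/\sum_{y\in Z_k}\chi_y\ \text{ on }A_k,\qquad g_z=0\ \text{ off }A_k.$$

By (3.2) the denominator lies between $1$ and $C$ on $A_k$, and $g_z\ge c$ on $B(z,r_k)$. The $g_\nu$, $\nu\in I_k$, sum to one, and $g_\nu$ vanishes outside $B(z_\nu,4r_k)$. The points $z_\nu$ are $\tau r_k$-separated.

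**Smoothness.** Let $\|f\|_{k,x}$ be the infimum of the numbers $E$ such that $|f|\le E$ and $\operatorname{Lip}(f)\le E/r_k$ on $B(x,\tau r_k)$, and such that for some $p\in\Pi$

$$\operatorname{Lip}(f-p;B(x,s))\le Es/r_k^2\qquad(0<s\le\tau r_k).\tag{4.1}$$

This seminorm replaces the $C^2$ norm. If $f_1,\dots,f_l$ have bounded seminorms, with elements $p_i$ in (4.1), then so does $F(f_1,\dots,f_l)$ for a fixed smooth $F$. Indeed, take

$$p=\sum_i\partial_iF(f_1(x),\dots,f_l(x))\,p_i$$

and use the mean value theorem.

By (3.1), $\|p\|_{k,x}\le C|p|_z$ for $p\in\Pi$ and $z\in Z_k\cap B(x,10r_k)$. Since $B(x,\tau r_k)$ lies in one $k$-component, it follows that $\|g_\nu\|_{k,x}\le C$ for all $x$ and $\nu$.

**Measures.** Our scheme will make functions constant on islands. To account for this exactly, we move the mass of each island to one point. If $x$ belongs to an island of level at least $k$, let $\pi_k(x)=z_\nu$, where $\nu$ is such an island of the lowest level. Otherwise let $\pi_k(x)=x$. There are countably many islands and they are open, so $\pi_k$ is Borel. Let $\mu_k$ be the image of $\mu$ under $\pi_k$.

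The map $\pi_k$ moves points by at most $r_k$. Both $\pi_k$ and $\pi_{k+1}$ preserve each $k$-component, and they agree on $A_k$. Therefore $\mu_k=\mu_{k+1}$ on $A_k$. On an island $\nu$ of level $k$, both measures have total mass $\mu(\nu)$, and $\mu_k$ is concentrated at $z_\nu$.

Write $m_\nu=m(z_\nu,r_k)$. Then

$$c\,m_\nu|p|_\nu^2\le\int g_\nu p^2\,d\mu_k\le C\,m_\nu|p|_\nu^2\qquad(p\in\Pi_\nu).\tag{4.2}$$

For an island this follows from $B(z_\nu,\tau r_k)\subset\nu\subset B(z_\nu,r_k)$. For $z\in Z_k$, the upper bound follows from (3.1). The same inequality gives a ball of radius $cr_k$ inside $B(z,r_k)$ on which $|p|\ge|p|_z/2$. Its $\mu_k$-measure is at least $cm_z$, because $\pi_k$ moves its points by at most $\delta r_k$.

**Coefficient spaces.** Let $H_k$ be the Hilbert space of families $\mathbf p=(p_\nu)_{\nu\in I_k}$, $p_\nu\in\Pi_\nu$, with

$$\|\mathbf p\|^2=\sum_\nu\int g_\nu p_\nu^2\,d\mu_k.$$

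Put $G_k\mathbf p=\sum_\nu g_\nu p_\nu$. Let $(R_kf)_\nu$ be the orthogonal projection of $f$ onto $\Pi_\nu$ in $L^2(g_\nu\mu_k)$. By (4.2),

$$|(R_kf)_\nu|_\nu\le C\sup_{\{g_\nu>0\}}|f|.\tag{4.3}$$

These operators are local, so we also apply them without assuming square summability.

Each $\gamma\in I_{k+1}$ is given a *parent* in $I_k$. If $z_\gamma$ lies in an island of level $k$, that island is the parent. Otherwise the parent is a point of $Z_k$ nearest to $z_\gamma$. Thus $H_{k+1}$ is an orthogonal sum of finite-dimensional *blocks*, one for each parent. Note that each $g_\gamma$ is supported in a single $k$-component.

**Proposition 4.1** *There are linear maps $\mathbf p\mapsto e_z(\mathbf p)$, $z\in Z_k$, into functions supported in $B(z,r_k/3)$, such that for all $x\in X$ and $q\in\Pi$*

$$\|e_z(\mathbf p)\|_{k,x}\le C\max_{y\in Z_k\cap B(z,8r_k)}|p_y-q|_y,\tag{4.4}$$

*and such that, with*

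$$F_k\mathbf p=G_k\mathbf p+\sum_ze_z(\mathbf p),\qquad S_k=R_{k+1}F_k,$$

*the map $S_k:H_k\to H_{k+1}$ is an isometry. The orthogonal complement of its range has an orthonormal basis in which each vector is attached to some $\nu\in I_k$ and is supported on indices within $Cr_k$ of $z_\nu$. The number of vectors attached to $\nu$ is at most the dimension of its block.*

PROOF: Write $r=r_k$, $R=R_{k+1}$, $T=RG_k$ and $f=G_k\mathbf p$.

*Step 1: the defect of $T$.* The function $f$ is constant on islands of level $k$, so it has the same norm in $L^2(\mu_k)$ and $L^2(\mu_{k+1})$. The variance identity for the weights $g_\nu$, followed by Pythagoras' theorem, gives

$$\|\mathbf p\|^2-\|T\mathbf p\|^2=\sum_{\nu\in I_k}\int g_\nu(p_\nu-f)^2d\mu_k+\sum_{\gamma\in I_{k+1}}\int g_\gamma\big(f-(Rf)_\gamma\big)^2d\mu_{k+1}.$$

The terms belonging to islands of level $k$, and to their children, vanish. For $z\in Z_k$, let $Q_z(\mathbf p)$ be the term of $z$ plus the terms of its children. Then

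$$\|\mathbf p\|^2=\|T\mathbf p\|^2+\sum_{z\in Z_k}Q_z(\mathbf p).\tag{4.5}$$

The nonnegative quadratic form $Q_z$ involves only the $p_y$ with $y\in Z_k\cap B(z,8r)$, so its rank is at most $L$.

It vanishes when all these $p_y$ equal one $q\in\Pi$. Indeed, $f=q$ on the relevant supports in that case. A child in $Z_{k+1}$ reproduces $q$, and a child which is an island contributes zero because its measure is a point mass. Subtracting $q$ from the entries therefore leaves $Q_z$ unchanged. By (3.1),

$$Q_z(\mathbf p)\le Cm_z\max_{y\in Z_k\cap B(z,8r)}|p_y-q|_y^2.\tag{4.6}$$

*Step 2: room for corrections.* Fix smooth functions $h_1,\dots,h_{3L}:\mathbb R\to[0,1]$ with disjoint supports in $[0.1,0.2]$, each equal to one on a closed interval of length $1/(60L)$. Let $\mathcal E_z$ be the span of the functions $h_i(\varrho_z)$ on $B(z,r)$, extended by zero. By (3.2) they are supported in $B(z,r/3)$.

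Follow the chain (2.2) until it first leaves $B(z,r/2)$. Along it, $\varrho_z$ passes from at most $0.01$ to at least $0.49$, in steps of size at most $M\tau\le1/(60L)$. Hence every $h_i(\varrho_z)$ attains the value one. So $\dim\mathcal E_z=3L$, and $\|e\|_{k,x}\le C\|e\|_\infty$ for $e\in\mathcal E_z$.

As in (4.2), $\int e^2d\mu_{k+1}\ge cm_z\|e\|_\infty^2$. On the support of each $g_\gamma$, the function $e$ is within $C\delta\|e\|_\infty$ of a constant. For small $\delta$ we get

$$\|Re\|^2\ge(c-C\delta^2)m_z\|e\|_\infty^2\ge\tfrac c2m_z\|e\|_\infty^2.\tag{4.7}$$

Thus $R\mathcal E_z$ has dimension $3L$. It lies in the block of $z$, since all its indices are closer than $r/2$ to $z$.

*Step 3: the isometry.* Orthogonality to the range of $T$ imposes at most $L$ linear conditions on $R\mathcal E_z$. Choose in $R\mathcal E_z$ two mutually orthogonal subspaces of dimension $L$, both orthogonal to that range.

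Since $Q_z$ has rank at most $L$, there is a linear map $e_z$ into $\mathcal E_z$ such that $Re_z(\mathbf p)$ lies in the first subspace and $\|Re_z(\mathbf p)\|^2=Q_z(\mathbf p)$. Now (4.6) and (4.7) give (4.4), and (4.5) shows that $S=S_k$ is an isometry.

*Step 4: the complement.* Define an isometry $J:H_k\to H_{k+1}$ which maps each summand $\Pi_\nu$ into the block of $\nu$. For $z\in Z_k$, use any isometry into the second subspace of Step 3. For an island, take $J=S$.

On the summands indexed by $Z_k$ we have $S^*J=0$. Hence $\frac12(S-J)(S-J)^*$ is an orthogonal projection, and

$$U=I-(S-J)(S-J)^*$$

is an orthogonal map with $UJ=S$.

In each block choose an orthonormal basis of the complement of $J\Pi_\nu$. The images of these vectors under $U$ form an orthonormal basis of $(SH_k)^\perp$. They have the stated supports, because $S$, $J$ and their adjoints connect only indices at distance at most $10r$. □

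## 5 Analysis of Regularity of the Wavelets

We now iterate the filters. Because they reproduce $\Pi$, the error gains a factor $\delta^2$ per level. One factor of $\delta$ pays for the change of scale, and the other absorbs the constants.

**Proposition 5.1** *Let $\mathbf p^k$ be a family of level $k$ with $|p_\nu^k|_\nu\le1$ for all $\nu$. For $j\ge k$ put $f_j=F_j\mathbf p^j$ and $\mathbf p^{j+1}=S_j\mathbf p^j$. Then $f_j$ converges uniformly to a function $\Lambda_k\mathbf p^k$, and*

$$\|\Lambda_k\mathbf p^k\|_\infty+r_k\operatorname{Lip}(\Lambda_k\mathbf p^k)\le C.\tag{5.1}$$

*Its value at $x$ depends only on indices within $Cr_k$ of $x$. The linear map $\Lambda_k$ sends the family with all entries $1$ to the function $1$. It defines an isometry $H_k\to L^2(\mu)$, and $\Lambda_k=\Lambda_{k+1}S_k$.*

PROOF: Let $x\in A_j$ and $q\in\Pi$. On $B(x,\tau r_j)$,

$$f_j-q=\sum_{y\in Z_j}g_y(p_y^j-q)+\sum_{z\in Z_j}e_z(\mathbf p^j).$$

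By (4.4) and the chain rule following (4.1),

$$\|f_j-q\|_{j,x}\le C\max_{y\in Z_j\cap B(x,10r_j)}|p_y^j-q|_y.\tag{5.2}$$

For $x\notin A_j$, the function $f_j$ is constant on $B(x,\tau r_j)$. With an empty maximum read as zero, put

$$E_j=\sup_x\inf_{q\in\Pi}\max_{y\in Z_j\cap B(x,10r_j)}|p_y^j-q|_y,\qquad\ell_j=\sup_x\operatorname{Lip}(f_j;B(x,\tau r_j)).$$

Initially $E_k\le1$, $\ell_k\le C/r_k$ and $\|f_k\|_\infty\le C$.

Fix any $x$. By (5.2) and (4.1), or trivially if $x\notin A_j$, there is $q'\in\Pi$ with $q'(x)=f_j(x)$ such that on $B(x,20r_{j+1})$

$$\operatorname{Lip}(f_j-q')\le C\delta E_j/r_j,\qquad|f_j-q'|\le C\delta^2E_j.\tag{5.3}$$

For $y\in Z_{j+1}\cap B(x,10r_{j+1})$ we have $p_y^{j+1}-q'=(R_{j+1}(f_j-q'))_y$. By (4.3), its norm is at most $C\delta^2E_j$. Hence $E_{j+1}\le C\delta^2E_j$. Choosing $C\delta\le1/2$, we obtain

$$E_j/r_j\le2^{k-j}/r_k.\tag{5.4}$$

If $x\in A_{j+1}$, apply (5.2) at level $j+1$ with $q'$ and combine it with (5.3). This gives

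$$\operatorname{Lip}(f_{j+1}-f_j;B(x,\tau r_{j+1}))\le CE_j/r_j.$$

If $x\notin A_{j+1}$, then $f_{j+1}$ is constant on that ball. Thus $\ell_{j+1}\le\ell_j+CE_j/r_j$, and (5.4) gives $\ell_j\le C/r_k$ for all $j$.

The operator $F_{j+1}R_{j+1}$ reproduces constants and is bounded in the uniform norm. Its value at $x$ uses only values in $B(x,14r_{j+1})$. Therefore

$$\|f_{j+1}-f_j\|_\infty\le C\ell_jr_{j+1}\le Cr_{j+1}/r_k.$$

So $f_j$ converges uniformly to a function $f$ with $|f|\le C$, and the locality statement follows by summing the ranges of the steps. If $\tau r_{j+1}<d(x,y)\le\tau r_j$ with $j\ge k$, then

$$|f(x)-f(y)|\le\ell_jd(x,y)+2\|f-f_j\|_\infty\le Cd(x,y)/r_k.$$

For $d(x,y)>\tau r_k$, use $|f|\le C$. This proves (5.1). The statement about constants follows from (4.4), and $\Lambda_k=\Lambda_{k+1}S_k$ holds by construction.

Finally let $\mathbf p^k$ be finitely supported. Since each $S_j$ is an isometry,

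$$\|\mathbf p^k\|^2=\|R_{j+1}f_j\|^2=\int(f_j\circ\pi_{j+1})^2d\mu-\sum_{\gamma\in I_{j+1}}\int g_\gamma\big(f_j-(R_{j+1}f_j)_\gamma\big)^2d\mu_{j+1}.$$

All integrands vanish outside a fixed ball. Comparing each projection with the constant $f_j(z_\gamma)$ shows that the last sum is $O((\ell_jr_{j+1})^2)$, which tends to zero. Also $f_j\circ\pi_{j+1}\to f$ uniformly. Hence $\|\mathbf p^k\|=\|f\|_{L^2(\mu)}$, and $\Lambda_k$ extends to an isometry on $H_k$. □

PROOF OF THEOREM 2.1: The number $\delta$ is now fixed in terms of $D$, and constants may depend on it.

For $k\ge k_0$, choose an orthonormal basis of each summand $\Pi_\nu$ of $H_k$. Let $\Phi_k$ consist of the images of these vectors under $\Lambda_k$. Let $\Psi_k$ be the image under $\Lambda_{k+1}$ of the basis in Proposition 4.1. Then (1°) and (2°) follow from Propositions 4.1 and 5.1.

By (4.2) and doubling, each of these unit vectors attached to $\nu$ has entries of norm at most $Cm_\nu^{-1/2}$. So (5.1) gives (3°). The function $1$ is a locally finite combination of members of $\Phi_k$, which gives (4°).

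For a Lipschitz $f$ of bounded support, (2°)–(4°) give $\|f-P_kf\|_\infty\le Cr_k\operatorname{Lip}(f)$, and the supports stay in a fixed ball as $k\to\infty$. Such $f$ are dense in $L^2(\mu)$, so $\bigcup_kV_k$ is dense.

If $X$ is bounded, choose $k_0$ with $\tau r_{k_0}\ge\operatorname{diam}X$. Then $X$ is an island of level $k_0$, and $V_{k_0}$ consists of the constants. For $k<k_0$ take $\Phi_k=\Phi_{k_0}$ and $\Psi_k=\emptyset$. This proves (5°).

If $X$ is unbounded, let $k_0\to-\infty$, keeping the sets $I_k$ and the points $z_\nu$ fixed. For each $k$ and $\nu$ there are boundedly many functions attached to $\nu$. They are uniformly bounded, uniformly Lipschitz, and supported in a fixed totally bounded ball. By a diagonal argument, along a subsequence their number is eventually constant and each converges uniformly.

Orthonormality and (2°)–(4°) pass to the limit. So does the locally finite identity

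$$\sum_{\varphi\in\Phi_{k+1}}\varphi(x)\varphi(y)=\sum_{\xi\in\Phi_k\cup\Psi_k}\xi(x)\xi(y),$$

which gives (1°). Density of $\bigcup_kV_k$ follows as before.

A doubling measure on an unbounded space has infinite mass. For a fixed point $o$ and a bounded $f$ of bounded support, we therefore have

$$\|P_kf\|_2^2\le C\|f\|_1^2/m(o,r_k)\to0\qquad(k\to-\infty).$$

Hence $\bigcap_kV_k=\{0\}$, and (5°) follows. □

For $0<\alpha\le1$ write $[f]_\alpha=\sup_{x\ne y}|f(x)-f(y)|/d(x,y)^\alpha$.

**Corollary 5.1** *For $0<\alpha\le1$, $k\in\mathbb Z$ and $\psi\in\Psi_k$,*

$$|\langle f,\psi\rangle|\le C[f]_\alpha r_k^\alpha m(z_\psi,r_k)^{1/2},\qquad\|f-P_kf\|_\infty\le C[f]_\alpha r_k^\alpha,\qquad[P_kf]_\alpha\le C[f]_\alpha.$$

PROOF: The first two bounds follow from (2°)–(4°) after subtracting a local value of $f$. The second implies the third for pairs with $d(x,y)>r_k$. For the other pairs, use (2°) and (3°) in

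$$P_kf(x)-P_kf(y)=\sum_{\varphi\in\Phi_k}\langle f-f(x),\varphi\rangle(\varphi(x)-\varphi(y)).\qquad\square$$

**Corollary 5.2** *Let $\rho$ be a quasi-metric on $X$ whose balls are Borel, let $\mu$ be doubling for $\rho$, and let $\beta>0$. A system satisfying (1°)–(5°) for $\rho$ and some $\delta,C$, with $r_k^\beta[\xi]_\beta$ in place of $r_k\operatorname{Lip}(\xi)$, exists if and only if $\rho^\beta$ is comparable to a metric. Here $[\cdot]_\beta$ is computed with $\rho$.*

PROOF: If $\rho^\beta$ is comparable to a metric, apply Theorem 2.1 to that metric.

Conversely, suppose the system exists. Fix $x\ne y$ and let $F=\sum_{\varphi\in\Phi_k}\varphi(x)\varphi$. This function vanishes outside $B(x,Cr_k)$ and has $[F]_\beta\le Cr_k^{-\beta}/m(x,r_k)$. Since $\int F\,d\mu=1$, the Cauchy–Schwarz inequality gives $F(x)=\|F\|_2^2\ge c/m(x,r_k)$.

Choose the least $k$ with $Cr_k<\rho(x,y)$, so that $F(y)=0$. It follows that

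$$\sup\{|f(x)-f(y)|:[f]_\beta\le1\}$$

lies between $c\rho(x,y)^\beta$ and $\rho(x,y)^\beta$. This supremum is a metric. □

The Lipschitz-free space $\mathcal F(X)$ is the closed span of the evaluations $\mathrm{ev}_x$ in the dual of the space of Lipschitz functions vanishing at a base point $o$. Lancien and Pernecká [12] proved that it has the bounded approximation property when $X$ is doubling, that is, when every ball is covered by boundedly many balls of half the radius. Hájek and Pernecká [13] found a Schauder basis for $X=\mathbb R^d$.

**Corollary 5.3** *If $X$ is a compact doubling metric space, for example any compact subset of $\mathbb R^d$, then $\mathcal F(X)$ has a Schauder basis.*

PROOF: We may assume that $X$ is infinite. By the theorem of Vol'berg and Konyagin [14], every compact doubling metric space carries a measure satisfying (2.1).

List the wavelets as $\psi_1,\psi_2,\dots$ in order of level, and put $v_i=\int\psi_i(x)\,\mathrm{ev}_x\,d\mu(x)\in\mathcal F(X)$. Since the wavelets have mean zero, the functions $\psi_i-\psi_i(o)$ are biorthogonal to the $v_i$.

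The adjoint of the $n$th partial sum operator sends $f$ to $s_nf-s_nf(o)$. Here $s_nf$ is $P_kf$ plus some of the wavelet terms of level $k$, and $k\to\infty$ with $n$. By Corollary 5.1, (2°) and (3°),

$$\operatorname{Lip}(s_nf)\le C\operatorname{Lip}(f),\qquad\|s_nf-f\|_\infty\le Cr_k\operatorname{Lip}(f).$$

So the partial sum operators are uniformly bounded and converge to the identity on every $\mathrm{ev}_x$. Hence $(v_i)$ is a Schauder basis. □

## 6 A Class of Smoothness Preserving Estimators

Let $X=\{x_1,\dots,x_n\}$ consist of $n\ge2$ distinct points of a metric space. Let $\mu$ give mass $1/n$ to each, and let $D$ be as in (2.1). We observe $y_i=f(x_i)+\varepsilon_i$, where the errors have mean zero and variance $\sigma^2$ and are uncorrelated.

By orthonormality, the wavelet coefficients of the noise are uncorrelated with variance exactly $\sigma^2/n$. Corollary 5.1, (2°) and (3°) then give, for the truncated series,

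$$E\big(P_ky(x)-f(x)\big)^2\le C\Big([f]_\alpha^2r_k^{2\alpha}+\frac{\sigma^2}{n\,m(x,r_k)}\Big)\qquad(0<\alpha\le1).$$

Thresholding chooses the level locally. Fix $\lambda>0$, and let $\tilde d_\psi$ be any modified coefficients such that

$$|\tilde d_\psi-\langle y,\psi\rangle|\le2\lambda,\qquad\tilde d_\psi=0\ \text{ when }|\langle y,\psi\rangle|\le2\lambda.\tag{6.1}$$

Hard and soft thresholding at $2\lambda$ both qualify. Put $\hat f=\bar y+\sum_\psi\tilde d_\psi\psi$, where $\bar y$ is the sample mean.

Donoho [15] showed on the regular grid that soft thresholding preserves smoothness norms which are determined by the sizes of the coefficients. The Lipschitz seminorm is not of this kind, but the following theorem includes it.

**Theorem 6.1** *Let $\Omega$ be the event that all $n$ basis coefficients of the noise are at most $\lambda$ in absolute value. On $\Omega$, for every $0<\alpha\le1$ and $x\in X$,*

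$$|\hat f(x)-f(x)|\le C\inf_{r>0}\Big\{[f]_\alpha r^\alpha+\frac{\lambda}{\sqrt{m(x,r)}}\Big\},\qquad[\hat f]_\alpha\le C[f]_\alpha,\tag{6.2}$$

*where $C$ depends only on $D$ and $\alpha$. If the errors are independent and normal and $\lambda=2\sigma\sqrt{\log n/n}$, then $P(\Omega)\ge1-1/n$.*

PROOF: The probability statement is a union bound. Put $d_\psi=\langle f,\psi\rangle$. On $\Omega$, (6.1) gives

$$\tilde d_\psi=0\ \text{ if }|d_\psi|\le\lambda,\qquad|\tilde d_\psi-d_\psi|\le3\min(\lambda,|d_\psi|).\tag{6.3}$$

Fix $x$ and put $t_k=\lambda\,m(x,r_k)^{-1/2}$. This sequence is nondecreasing in $k$.

Call $k$ *active* if some $\psi\in\Psi_k$ is nonzero at $x$. As in [3], the $t_k$ grow geometrically along active levels. To see this, note that such a $\psi$ has norm one and mean zero, so by (2°) and (3°) its support contains two points at distance at least $cr_k$. One of them is at distance between $cr_k/2$ and $Cr_k$ from $x$. Doubling then gives

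$$m(x,r_{k-l})\ge(1+c)\,m(x,r_{k+l})$$

for a fixed integer $l$. Splitting the active levels into residue classes modulo $2l$, we get

$$\sum_{k<j,\ k\text{ active}}t_k\le Ct_{j-1}.$$

Given $r$, choose $j$ with $r_j\le r<r_{j-1}$. By (6.3), the constant term and the levels $k<j$ contribute at most $Ct_{j-1}\le C\lambda m(x,r)^{-1/2}$ to the error at $x$. By (6.3) and Corollary 5.1, the other levels contribute at most $C[f]_\alpha r_j^\alpha$. This proves the first inequality.

For the second, we may assume $[f]_\alpha>0$, since otherwise $\hat f$ is constant by (6.3). Take $x'\ne x$ and put $s=d(x,x')$. By Corollary 5.1 and doubling there is $C_1$ such that

$$|d_\psi|\le C_1[f]_\alpha r_k^\alpha m(x,r_k)^{1/2}$$

whenever $r_k>s$ and $\psi\in\Psi_k$ is nonzero at $x$ or $x'$. Let $j$ be the least integer for which $r_j\le s$ or $C_1[f]_\alpha r_j^\alpha\le t_j$. Write

$$\hat f=P_jf+P_j(\hat f-f)+\sum_{k\ge j}\sum_{\psi\in\Psi_k}\tilde d_\psi\psi,$$

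and consider the increments between $x$ and $x'$.

The increment of $P_jf$ is at most $C[f]_\alpha s^\alpha$, by Corollary 5.1. By (3°), (6.3) and the minimality of $j$, the increment of the second term is at most

$$C\sum_{k<j}t_k\frac s{r_k}\le Ct_{j-1}\frac s{r_{j-1}}\le C[f]_\alpha r_{j-1}^{\alpha-1}s\le C[f]_\alpha s^\alpha.$$

In the last term, a level $k\ge j$ with $r_k>s$ has $C_1[f]_\alpha r_k^\alpha\le t_k$. Its relevant coefficients satisfy $|d_\psi|\le\lambda$, so the corresponding $\tilde d_\psi$ vanish. For the levels with $r_k\le s$ we use $|\tilde d_\psi|\le4|d_\psi|$, which gives a total of at most

$$C[f]_\alpha\sum_{r_k\le s}r_k^\alpha\le C[f]_\alpha s^\alpha.\qquad\square$$

REMARK: The bounds are uniform in $n$ only when $D$ stays bounded. This condition concerns all scales of the design, and it need not hold for independently sampled design points.

## 7 An Example

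Suppose that the design has diameter at most one and that, for some dimension $q>0$,

$$A^{-1}r^q\le m(x,r)\le Ar^q\qquad(x\in X,\ n^{-1/q}\le r\le1).$$

Regular grids have this property, and so do maximal separated subsets of a compact Ahlfors regular metric space of diameter one. Every design point has mass $1/n$, so (2.1) holds at all radii with $D$ depending only on $A$ and $q$.

Let the errors be independent and normal, let $n\ge3$, and choose $\lambda$ as in Theorem 6.1. Taking $r=(\log n/n)^{1/(2\alpha+q)}$ in (6.2), we find that with probability at least $1-1/n$,

$$\max_i|\hat f(x_i)-f(x_i)|\le C([f]_\alpha+\sigma)\Big(\frac{\log n}n\Big)^{\alpha/(2\alpha+q)}\quad\text{for all }0<\alpha\le1,$$

and $\operatorname{Lip}(\hat f)\le C\operatorname{Lip}(f)$. The constants depend only on $A$, $q$ and $\alpha$. Besides the observations, the estimator uses only $\sigma$ and the distances between design points.
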